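# Fundamental Limits of Molecule Uptake in Synaptic DMC: The Number of Transporters Needed to Suppress Spillover and ISI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusive Molecular Communication (DMC) systems rely on molecule uptake to limit spillover between links and inter-symbol interference (ISI). We ask how many transporters this requires and where they should be placed. We work with deterministic diffusion models in arbitrary bounded geometries.

For one synapse releasing $N$ molecules, we prove that $M$ transporters with rate constant $k$ can reduce the spillover fraction to $\varepsilon$ only if $kM\Delta\ge N\ln^2(1/\varepsilon)$. Here, $\Delta$ is the loss of time-integrated concentration at the release zone. If transporters may be spread over the volume and $\Delta$ satisfies an explicit smallness condition, we determine the exact minimum of $M$ and the unique optimal placement, for linear and for saturating uptake.

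For any number of well-mixed synapses in a closed tissue, with linear uptake and adjustable release amounts, we characterize the achievable signal-to-interference ratios (SIRs) to within a factor of four in $1+\mathrm{SIR}$. Finally, for fast linear binding and an SIR $S$ maintained throughout every symbol interval, we prove a lower bound on $M$ that is the sum of an ISI term proportional to $\ln(1+S)$ and a spillover term proportional to $\ln^2S$. This bound is asymptotically exact for large $S$ and for short symbol intervals.

## I. Introduction

In Diffusive Molecular Communication (DMC), a molecule remains in the channel until something removes it. If it stays near its receiver, it causes inter-symbol interference (ISI). If it reaches another receiver, it causes crosstalk, which is called *spillover* in neuroscience. Synapses counter both effects with transporter proteins on neurons and glial cells [1]. Enzymes have been proposed for channel clearance in synthetic systems [2].

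Transporters and enzymes are a limited resource, and they also remove molecules that would have contributed to the desired signal. A designer therefore needs to know how much interference suppression a given number of them can provide, how much signal this costs, and which placement is best.

Lotter, Ahmadzadeh, and Schober [3] derived the channel impulse response (CIR) of a cuboid tripartite synapse with linear uptake that is uniform on each face. They bounded its decay rate in terms of geometry and kinetics and evaluated spillover for selected parameters. Receptor saturation was added in [4]. In neuroscience, transporter numbers have been measured [5], and spillover has been simulated for specific tissue models [6], [7]. Competition between bulk and surface removal was recently analyzed in [8]. These works evaluate a prescribed arrangement of uptake.

In mathematics, absorption potentials have been optimized under integral constraints for energies and eigenvalues [9]. Lower bounds on Green's functions with absorption are also known [10], with an exponent that is linear in the absorption and depends on its placement. We are not aware of an earlier result that determines the least spillover over all placements, or the limits of a network of links.

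In this paper, we obtain such limits for arbitrary geometries. There are three main results.

First, we consider a single synapse. If $M$ transporters with rate constant $k$ let at most a fraction $\varepsilon$ of $N$ released molecules escape, then

$$kM\Delta\ \ge\ N\ln^2(1/\varepsilon),\tag{1}$$

where $\Delta$ is the resulting loss of time-integrated concentration at the release zone. Neither the geometry nor the diffusion coefficient appears in (1). For linear uptake and small enough $\Delta$, exactly one placement attains equality. It is a volume density on a shell around the synapse. Proposition 1 also gives the exact trade-off for saturating transporters.

Second, we consider $n$ well-mixed synapses in a closed tissue. Proposition 2 shows that their achievable signal-to-interference ratios (SIRs) are governed by an optimal partition of the tissue. For linear uptake and adjustable release amounts, the inner and outer bounds differ by at most a factor of four in $1+\mathrm{SIR}$, for every $n$ and every geometry.

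Third, we include ISI, assuming fast linear binding. Maintaining an SIR $S>1$ at all times with symbol interval $T$ requires

$$kM\ \ge\ \frac{v_{\rm syn}}{T}\ln(1+S)+\frac{\Lambda_0}{4}\ln^2S,\tag{2}$$

where $v_{\rm syn}$ is the effective synaptic volume and $\Lambda_0$ is the partition constant. This holds even if the transporters move. Proposition 4 shows that both coefficients are sharp.

Several of our tools are classical. The placement rules are suggested by Agmon's metric [11] and by extremal length [12]. The proof of (1) uses fluxes through level sets, as in Talenti's method [13]. The network bounds extend to many solutions a computation with the geometric mean of two solutions, which underlies optimal Hardy weights [14]. The partition problem is known from the theory of segregated states [15], [16].

Section II introduces the model. Sections III, IV, and V treat single synapses, networks, and ISI, respectively. Section VI evaluates the bounds for the synapse of [3], and Section VII concludes. The longer proofs are in the Appendix.

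## II. System Model

### A. Biological Background

After release, neurotransmitters diffuse through the synaptic cleft and the surrounding extracellular space. Receptors bind them temporarily, whereas transporters remove them. A transporter that has captured a molecule is unavailable until it has completed its cycle, so uptake saturates at high concentrations [1]. We use the word *transporter* for any removal site, whether presynaptic, glial, or enzymatic.

### B. Geometry and Assumptions

The extracellular space is a bounded, connected Lipschitz domain $\Omega\subset\mathbb R^3$. The diffusion tensor $D(x)$ is measurable, symmetric, bounded, and uniformly positive definite. We write

$$\mathcal E(u,\eta)=\int_\Omega\nabla u\cdot D\nabla\eta\,dx,\qquad \mathcal E(u)=\mathcal E(u,u),\qquad |\nabla u|_D^2=\nabla u\cdot D\nabla u.\tag{3}$$

A finite measure is *admissible* if it is the sum of a volume density and of surface densities on $\partial\Omega$ and on finitely many Lipschitz surfaces in $\Omega$. Functions in $H^1(\Omega)$ are evaluated on surfaces by their traces.

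A *placement* is an admissible measure $\mu$, and its total mass $M$ is the number of transporters. A boundary with uptake coefficient $\kappa$, as in [3], corresponds to the surface density $\kappa/k$. Cell membranes that obstruct diffusion are part of $\partial\Omega$.

We use the following assumptions.

- **A1)** Concentrations obey the diffusion equation. Counting noise is not modeled.
- **A2)** Binding to receptors and buffers is reversible. Every released molecule is eventually taken up or escapes.
- **A3)** A transporter exposed to concentration $C$ removes molecules at rate at most $kC$.
- **A4)** In Sections IV and V, the tissue is closed and each synapse is well mixed.
- **A5)** In Section V, binding is fast and linear.

Outside Section V, the receptors may saturate and may have any number of states.

### C. Spillover and Signal Loss

For a single synapse, molecules escape through a closed set $\Gamma\subset\partial\Omega$ of positive area, which is perfectly absorbing as in [3]. Let $H_\Gamma$ be the space of functions in $H^1(\Omega)$ that vanish on $\Gamma$.

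The $N$ molecules are released according to an admissible probability measure $\nu$ with $\int|\eta|\,d\nu\le \mathrm{const}\cdot\|\eta\|_{H^1}$. Uniform release from an arbitrarily small patch is an example.

We call $c(x)=\int_0^\infty C(x,t)\,dt$ the *exposure*. In the model of [3], the area under the CIR is proportional to the exposure of the postsynaptic membrane. Let the finite measure $U$ record where molecules are taken up. When the diffusion equation is integrated over time, binding and unbinding cancel by A2. Hence, $c\in H_\Gamma$ is nonnegative and satisfies

$$\mathcal E(c,\eta)+\int\eta\,dU=N\int\eta\,d\nu\qquad\text{for all bounded }\eta\in H_\Gamma.\tag{4}$$

We take (4) as the model. Let $c_0$ be its solution for $U=0$, i.e., the exposure in the same geometry with all transporters blocked. The system *achieves* $(\varepsilon,\Delta)$ if

$$1-\frac{U(\overline\Omega)}{N}\le\varepsilon,\qquad \int(c_0-c)\,d\nu\le\Delta.\tag{5}$$

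The first quantity is the spillover fraction. The second is the signal loss, averaged over the release zone.

### D. Uptake Kinetics

In three cases, the uptake has the form $U=f(c)\mu$.

1. *Linear uptake.* For any time course of release, $f(s)=ks$.
2. *Single-use transporters.* Suppose a transporter does not recover during the signal. The free fraction $b$ then obeys $\partial_tb=-kCb$, so that $f(s)=1-e^{-ks}$.
3. *Michaelis–Menten uptake under sustained release.* Here, $c$ is the steady-state concentration, $N$ and $U$ are rates, and $f(s)=ks/(1+ks/q)$ with turnover rate $q$.

In general, a *kinetic function* is a concave $f\in C^2[0,\infty)$ with $f(0)=0$ and $f'>0$. Our lower bounds require only

$$0\le U\le f(c)\mu.\tag{6}$$

By A3, (6) always holds with $f(s)=ks$.

### E. Networks of Synapses

Let $K_1,\dots,K_n$, $n\ge2$, be pairwise disjoint closures of Lipschitz subdomains of $\Omega$, and let $K$ be their union. By A4, there is no escape boundary, and concentrations belong to

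$$H=\{u\in H^1(\Omega):u\text{ is constant on each }K_i\}.$$

We denote these constants by $u(K_i)$. Synapse $i$ releases $N_i$ molecules. Their exposure $c_i\in H$ is nonnegative and satisfies

$$\mathcal E(c_i,\eta)+\int\eta\,dU_i=N_i\,\eta(K_i),\qquad 0\le U_i\le kc_i\mu,\tag{7}$$

for all bounded $\eta\in H$. For linear uptake, $U_i=kc_i\mu$. The SIR targets $S_1,\dots,S_n$ are *met* if

$$c_i(K_i)>0\quad\text{and}\quad c_i(K_i)\ge S_i\sum_{j\ne i}c_j(K_i)\qquad\text{for all }i.\tag{8}$$

For linear uptake, (8) has a direct meaning. If each release is scaled by a symbol in $[0,1]$, receiver $i$ can separate any two symbols that differ by more than $1/S_i$, whatever the other synapses send.

### F. Consecutive Releases

To include ISI, we divide time into intervals of length $T$. By A5, binding only increases the storage capacity of the medium. We describe it by a density $\rho(x)$ that is bounded above and below by positive constants, and set

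$$v_i=\int_{K_i}\rho\,dx,\qquad v_{\rm syn}=\sum_iv_i,\qquad v_{\rm tot}=\int_\Omega\rho\,dx.$$

In interval $\ell$, synapse $i$ releases an initial impulse into $K_i$ and then releases at a bounded rate $r_{i,\ell}(t)\ge0$. We label these molecules by $\alpha=(i,\ell)$. One further label denotes a background with constant initial concentration $C_b>0$ and no source.

Within each interval, the concentrations $C_\alpha\ge0$ lie in the usual energy class, $C_\alpha\in L^2(H)$ and $\rho\,\partial_tC_\alpha\in L^2(H')$ [17]. For almost every $t$ and all bounded $\eta\in H$,

$$\langle\rho\,\partial_tC_\alpha,\eta\rangle+\mathcal E(C_\alpha,\eta)+\int\eta\,dU_{\alpha,t}=r_\alpha(t)\,\eta(K_i),\qquad 0\le U_{\alpha,t}\le kC_\alpha\mu_t.\tag{9}$$

The placement $\mu_t$ may vary in time and has mass at most $M$. We require the total number of molecules to remain bounded, since exponentially growing releases would otherwise overcome ISI without uptake.

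The SIR $S$ is *maintained* if, throughout each interval $\ell$, the concentration $C_{i,\ell}(K_i,t)$ is positive and at least $S$ times that of all other labels together, for every $i$. This includes the one-sided limits at the ends of the interval. We denote by $M^*(S,T)$ the infimum of all $M$ for which some system of this form maintains $S$.

## III. Spillover from a Single Synapse

### A. The Exact Trade-off

Fix a kinetic function $f$, $0<\varepsilon<1$, and $\Delta>0$. The function $f'/f^2$ has a negative derivative and decreases from $\infty$ to $0$. Hence, there are a unique $\beta>0$ and a unique function $s_*$ on $[\varepsilon,1]$ with

$$\frac{f'(s_*(a))}{f(s_*(a))^2}=\frac{\beta}{a^2},\qquad\int_\varepsilon^1\frac{s_*(a)}{a^2}\,da=\Delta.\tag{10}$$

This function is continuously differentiable with $s_*'>0$. Let $A_*$ be its inverse, extended by $\varepsilon$ below $s_*(\varepsilon)$ and by $1$ above $s_*(1)$. Let $F$ be the inverse of $G_*(r)=\int_0^r dr'/A_*(r')$.

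**Proposition 1.** *Every system that satisfies (4) and (6) and achieves $(\varepsilon,\Delta)$ has*

$$M\ \ge\ M_f(\varepsilon,\Delta):=N\int_\varepsilon^1\frac{da}{f(s_*(a))}.\tag{11}$$

*Suppose in addition that*

$$c_0\ge\Delta+s_*(1)\qquad\nu\text{-almost everywhere}.\tag{12}$$

*Then, for $U=f(c)\mu$, the placement*

$$d\mu_*=\frac{F''(c_0)}{f(F(c_0))}\,|\nabla c_0|_D^2\,dx\tag{13}$$

*achieves $(\varepsilon,\Delta)$ with equality in (11), and no other placement does. Its exposure is $c=F(c_0)$, and $c_0-c\le\Delta$ throughout $\Omega$.*

*Proof:* See Appendix A. ∎

*Remark 1:* Condition (12) says that the transporters fit between the release zone and $\Gamma$. If $c_0$ has a positive lower bound on the release zone, (12) holds for every $\varepsilon$ once $\Delta$ is small enough. The geometry affects (12) and the shape of $\mu_*$, but not the value of $M_f$.

*Remark 2:* One may instead require $c_0-c\le\Delta$ on a whole region that contains the release zone and the receptors. This requirement implies the second condition in (5), and $\mu_*$ satisfies it. Proposition 1 therefore holds unchanged.

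### B. Linear and Saturating Transporters

Let $L=\ln(1/\varepsilon)$.

**Corollary 1.** *Under A3, achieving $(\varepsilon,\Delta)$ requires*

$$M\ge\frac{NL^2}{k\Delta}.\tag{14}$$

*For linear uptake and $c_0\ge\Delta(1+1/L)$ on the release zone, equality is attained only by*

$$k\,d\mu_*=\frac{L^2}{\Delta^2}\,|\nabla c_0|_D^2\;\mathbf 1\Big\{\frac{\Delta}{L}<c_0<\Delta+\frac{\Delta}{L}\Big\}\,dx.\tag{15}$$

*Proof:* For $f(s)=ks$, (10) gives $s_*(a)=a\Delta/L$. On the indicated range of $c_0$, we have $F'=LF/\Delta$ and hence $F''/F=L^2/\Delta^2$. Elsewhere, $F''=0$. ∎

Thus, the optimal transporters occupy a shell between two level surfaces of $c_0$. Spillover can be made arbitrarily small at an arbitrarily small signal loss. At a fixed loss, however, its exponent grows only as $\sqrt M$.

**Corollary 2.** *For Michaelis–Menten uptake under sustained release,*

$$M_f=\frac{NL^2}{k\Delta}+\frac{(1-\varepsilon)N}{q}.\tag{16}$$

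*For single-use transporters,*

$$M_f=\frac N2\int_\varepsilon^1\Big(1+\sqrt{1+(ba)^{-2}}\Big)da,\tag{17}$$

*where $b>0$ solves $k\Delta=2\int_\varepsilon^1a^{-2}\operatorname{arsinh}(ba)\,da$.*

*Proof:* In the first case, $1/f(s)=1/(ks)+1/q$, so $s_*$ is the same as for linear uptake. In the second case, $f'/f^2=k/(4\sinh^2(ks/2))$, which gives $\sinh(ks_*(a)/2)=ba$. We insert this into $1/f(s)=(1+\coth(ks/2))/2$. ∎

In (16), saturation adds exactly the number of transporters needed to carry the removed flux at full speed.

## IV. Spillover in Networks of Synapses

### A. Achievable SIRs

In a network, one transporter protects several links, and no escape boundary is prescribed. The relevant geometric quantity is

$$\Lambda(\theta_1,\dots,\theta_n)=\min\Big\{\sum_i\mathcal E(w_i):\ w_i\in H,\ w_i\ge0,\ w_i(K_i)\ge\theta_i,\ w_iw_j=0\text{ for }i\ne j\Big\},\tag{18}$$

defined for $\theta_i>0$. The sets $\{w_i>0\}$ are disjoint territories, one for each synapse.

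By truncation, we may assume $w_i\le\theta_i$. The minimum then exists by weak compactness in $H^1$ and Rellich's theorem. The function $\Lambda$ is positive, nondecreasing in each argument, and homogeneous of degree two.

**Proposition 2.** *Assume A1–A4.*

*(a) If the targets $S_1,\dots,S_n>1$ are met, for any release amounts and any kinetics satisfying (7), then*

$$kM\ \ge\ \Lambda\big(\tfrac12\ln S_1,\dots,\tfrac12\ln S_n\big).\tag{19}$$

*(b) For linear uptake and suitable release amounts, any targets $S_1,\dots,S_n>0$ can be met with*

$$kM=\Lambda\big(\operatorname{arsinh}\sqrt{S_1},\dots,\operatorname{arsinh}\sqrt{S_n}\big).\tag{20}$$

*Specifically, let $(w_i)$ minimize (18) for $\theta_i=\operatorname{arsinh}\sqrt{S_i}$, with $w_i\le\theta_i$. It suffices to take $k\,d\mu=\sum_i|\nabla w_i|_D^2\,dx$ and $N_i$ proportional to $\mathcal E(w_i)\sinh(\theta_i)/\theta_i$.*

*Proof:* See Appendices B and C. ∎

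*Remark 3:* Suppose some system meets targets $S_i>1$ with $M$ transporters. The design in (b) with $\theta_i=\frac12\ln S_i$ uses at most $M$ transporters and meets targets $S_i'$ with

$$1+S_i'=\cosh^2\theta_i\ge\frac{1+S_i}{4}.$$

It therefore loses at most two bits in $\log_2(1+S_i)$ on each link, regardless of the number of links.

**Corollary 3.** *For Michaelis–Menten uptake and sustained release at total rate $N=\sum_iN_i$, Proposition 2 holds with $M$ replaced by $M-N/q$. The density in (b) is multiplied by $1+kc/q$, where $c=\sum_ic_i$.*

*Proof:* Here, $U_i=kc_i\mu'$ with $\mu'=\mu/(1+kc/q)$. So the $c_i$ solve the linear problem for $\mu'$. Taking $\eta=1$ in (7) gives $\int kc\,d\mu'=N$, and hence $M=\mu'(\overline\Omega)+N/q$. Conversely, scale the releases of a linear design $\mu'$ to the total rate $N$. The same $c_i$ then solve the saturating problem for $\mu=(1+kc/q)\mu'$. ∎

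### B. The Partition Constant

For equal targets, only $\Lambda_0=\Lambda(1,\dots,1)$ matters. It can be estimated from linear problems. Let $\mathcal G_i$ be the diffusive conductance from $K_i$ to the other synapses, i.e., the minimum of $\mathcal E(u)$ over all $u\in H$ with $u(K_i)=1$ and $u(K_j)=0$ for $j\ne i$.

**Proposition 3.** *We have*

$$\sum_i\mathcal G_i\le\Lambda_0\le2\sum_i\mathcal G_i.\tag{21}$$

*For $n=2$, $\Lambda(\theta_1,\theta_2)=(\theta_1+\theta_2)^2\mathcal G_1$.*

*Proof:* Each truncated $w_i$ in the definition of $\Lambda_0$ is a competitor for $\mathcal G_i$, which gives the lower bound.

The minimizers $u_i$ for $\mathcal G_i$ are nonnegative and sum to one. Hence, the functions $w_i=(2u_i-1)_+$ are admissible in (18). They satisfy $\mathcal E(w_i)=2\mathcal E(u_i,w_i)=2\mathcal G_i$, which gives the upper bound.

For $n=2$, admissible pairs are the positive and negative parts of $u=w_1-w_2$, and $\mathcal E(u)=\mathcal E(w_1)+\mathcal E(w_2)$. ∎

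## V. Joint Suppression of ISI and Spillover

A transporter removes old and foreign molecules alike. One might therefore expect the same transporters to serve both purposes, so that only the larger of two costs matters. The following lower bound contains their sum.

**Proposition 4.** *Assume A1–A5. For all $S>1$ and $T>0$,*

$$\frac{v_{\rm syn}}{T}\ln(1+S)+\frac{\Lambda_0}{4}\ln^2S\ \le\ kM^*(S,T)\ \le\ \frac{v_{\rm tot}}{T}\ln(1+S)+\Lambda_0\operatorname{arsinh}^2\sqrt S.\tag{22}$$

*Moreover, for fixed $T$ and for fixed $S$, respectively,*

$$\lim_{S\to\infty}\frac{kM^*(S,T)}{\ln^2S}=\frac{\Lambda_0}{4},\qquad\lim_{T\to0}\,TkM^*(S,T)=v_{\rm syn}\ln(1+S).\tag{23}$$

*The upper bound and both limits are obtained with linear uptake and time-invariant placements.*

*Proof:* See Appendix D. ∎

*Remark 4:* The two limits assign different tasks to different transporters. For short intervals, it is asymptotically optimal to put all of them inside the synapses. For high SIR, the dominant part of our design lies between the synapses. These are the locations of presynaptic reuptake and glial uptake, respectively.

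*Remark 5:* Stirring cannot overcome the lower bounds. Suppose an advection term is added to (7) or (9), with a bounded velocity $\mathbf b$ that is divergence-free and tangential to $\partial\Omega$. In Appendices B and D, its contributions sum to $\int\mathbf b\cdot\nabla\Phi(z)\,dx=0$. Hence, (19) and the lower bound in (22) are unchanged.

## VI. Numerical Results

We evaluate Corollary 1 in the cuboid used for the study of spillover in [3]. Its dimensions are $l_x=0.02\,\mu\mathrm m$, $l_y=0.15\,\mu\mathrm m$, and $l_z=2\,\mu\mathrm m$. Molecules escape at $z=0$ and $z=l_z$, and $D=3.3\times10^{-4}\,\mu\mathrm m^2/\mu\mathrm s$. To obtain closed forms, we let the release be uniform on the plane $z=l_z/2$.

Let $\hat c_0$ be the value of $c_0$ on this plane. We use the normalized budget $m=kM\hat c_0/N$ and the retained signal fraction $\sigma=1-\Delta/\hat c_0$. Then, (14) reads $m(1-\sigma)\ge L^2$. We compare this limit with two simple placements.

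- *Uniform uptake* gives $\varepsilon=1/\cosh\sqrt m$ and $\sigma=\tanh(\sqrt m)/\sqrt m$.
- *One permeable absorbing layer* on each side of the release plane, at exposure $s$, gives $kM=(1-\varepsilon)N/s$ and $\Delta=s(1/\varepsilon-1)$. Hence, $m(1-\sigma)=(1-\varepsilon)^2/\varepsilon$.

In this scenario, [3] uses the glial coefficient $5.2\times10^{-5}\,\mu\mathrm m/\mu\mathrm s$ on two faces and the presynaptic coefficient $1.3\times10^{-6}\,\mu\mathrm m/\mu\mathrm s$. Spreading these transporters uniformly over the volume gives $m\approx2.3$, $\varepsilon\approx0.42$, and $\sigma\approx0.60$. Thus, $m(1-\sigma)\approx0.92$, while $L^2\approx0.76$. At this moderate level of suppression, uniform uptake uses only about 22% more transporters than necessary.

Table I shows that placement matters more for stronger suppression. Uniform uptake then destroys most of the signal. A single layer preserves the signal, but its cost grows as $1/\varepsilon$.

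**Table I.** Normalized number of transporters for a given spillover fraction.

| $\varepsilon$ | Uniform: $m$ | Uniform: $\sigma$ | Single layer: $m$ at $\sigma=0.8$ | Optimum: $m$ at $\sigma=0.8$ |
|---|---|---|---|---|
| $10^{-1}$ | 9.0 | 0.33 | 40.5 | 26.5 |
| $10^{-2}$ | 28.1 | 0.19 | 490 | 106 |
| $10^{-3}$ | 57.8 | 0.13 | 4990 | 239 |

## VII. Conclusion

We have derived limits on interference suppression by molecule uptake that hold for every placement of transporters. For a single synapse satisfying (12), the trade-off between spillover, signal loss, and transporter number is exact and independent of the geometry. For networks of well-mixed synapses, an optimal partition determines the achievable SIRs to within a constant factor. When the SIR must be maintained at all times, ISI contributes a further term to the lower bound.

The results have some limitations. First, they concern concentrations and SIRs, not Shannon capacity with counting noise or equalization. Second, the lower bounds cover membrane-bound transporters, but our constructions use volume densities. If transporters are confined to prescribed membranes, more of them may be needed. Third, the network constructions adjust the releases. Finally, between the two limits in (23), the ISI terms in (22) differ by the factor $v_{\rm tot}/v_{\rm syn}$, and we have not closed this gap.

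## Appendix

We use three standard facts about Sobolev functions. Lipschitz maps preserve $H^1(\Omega)$, they commute with traces, and two $H^1$ functions have equal gradients almost everywhere on the set where they agree.

### A. Proof of Proposition 1

*Flux through level sets.* Let $\varepsilon'\le\varepsilon$ be the actual spillover fraction. For $r\ge0$, define

$$P(r)=\nu\{c>r\},\qquad Q(r)=U\{c>r\}/N,\qquad A(r)=1-Q(r).$$

Since $f(0)=0$, we have $U\{c=0\}=0$. Hence, $A$ is right-continuous and increases from $A(0)=\varepsilon'$ to $1$.

Let $g\ge0$ be a bounded Borel function with compact support. Taking $\eta=\int_0^cg(r)\,dr$ in (4) gives

$$\int g(c)\,|\nabla c|_D^2\,dx=N\int_0^\infty g\,(P-Q)\,dr.\tag{24}$$

Thus, $Q\le P$ almost everywhere, and $\varepsilon'\ge0$. By monotone convergence, (24) extends to all Borel $g\ge0$.

*Signal loss.* Choose $g=1/\max\{A,\varepsilon\}$ and $G(r)=\int_0^rg$. Then, $G(c)\in H_\Gamma$. By the equation for $c_0$ and by (24) applied to $g^2$,

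$$\frac1N\,\mathcal E(c_0-G(c))=\int c_0\,d\nu-2\int_0^\infty gP\,dr+\int_0^\infty g^2(P-Q)\,dr.$$

We have $\int c\,d\nu=\int_0^\infty P\,dr$, $P\le1$, and $gA\le1$. Therefore,

$$\begin{aligned}\int(c_0-c)\,d\nu-\frac1N\,\mathcal E(c_0-G(c))&=\int_0^\infty\big[g^2Q-(g-1)^2P\big]\,dr\\&\ge\int_0^\infty\big[2g-1-g^2A\big]\,dr\ \ge\int_0^\infty(g-1)\,dr.\end{aligned}\tag{25}$$

*Reduction to one variable.* For $\varepsilon'<a<1$, let $s(a)=\inf\{r:A(r)\ge a\}>0$. This function maps Lebesgue measure on $(\varepsilon',1)$ to the distribution of $c$ under $U/N$.

Since $g-1=\int_{\max\{A,\varepsilon\}}^1a^{-2}\,da$, Fubini's theorem shows that the last integral in (25) equals $\int_\varepsilon^1s(a)a^{-2}\,da$. With (5) and (6), we obtain

$$\int_\varepsilon^1\frac{s(a)}{a^2}\,da+\frac1N\,\mathcal E(c_0-G(c))\le\Delta,\qquad M\ge\int\frac{dU}{f(c)}=N\int_{\varepsilon'}^1\frac{da}{f(s(a))}.\tag{26}$$

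The function $1/f$ is strictly convex. By (10), its tangent at $s_*(a)$ gives

$$\frac1{f(s(a))}\ge\frac1{f(s_*(a))}-\frac{\beta}{a^2}\big(s(a)-s_*(a)\big),$$

with equality only if $s(a)=s_*(a)$. Integrating over $(\varepsilon,1)$ and using (26) proves (11).

*Attainment.* The difference $G_*(r)-r$ is nondecreasing. By the same application of Fubini's theorem, it equals $\Delta$ for $r\ge s_*(1)$. Hence, $u-F(u)\le\Delta$, with equality for $u\ge\Delta+s_*(1)$.

The derivative $F'=A_*\circ F$ is Lipschitz, increases from $\varepsilon$ to $1$, and equals $1$ for $u\ge\Delta+s_*(1)$. Set $c=F(c_0)$. By (12), $F'(c_0)=1$ and $c_0-c=\Delta$ hold $\nu$-almost everywhere. For bounded $\eta\in H_\Gamma$,

$$\mathcal E(c,\eta)=\mathcal E\big(c_0,F'(c_0)\eta\big)-\int\eta F''(c_0)|\nabla c_0|_D^2\,dx=N\int\eta\,d\nu-\int\eta f(c)\,d\mu_*.$$

So $c$ solves (4) with $U=f(c)\mu_*$. It is the only solution. Indeed, $f$ is increasing, so testing the difference of two equations with a truncation of the difference of their solutions shows that the solutions coincide.

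Now apply (24) to $c_0$. In this case, $Q=0$ and $P(u)=1$ for $u<\Delta+s_*(1)$. With the substitution $a=F'(u)$, we find

$$U(\overline\Omega)=N\int F''\,du=(1-\varepsilon)N,\qquad\mu_*(\overline\Omega)=N\int\frac{F''}{f(F)}\,du=M_f.$$

*Uniqueness.* Suppose a system achieves $(\varepsilon,\Delta)$ with $M=M_f$. Equality in the proof of (11) forces $\varepsilon'=\varepsilon$ and $s=s_*$ almost everywhere. Thus, $G=G_*$, and (26) gives $\mathcal E(c_0-G_*(c))=0$, i.e., $c=F(c_0)$.

Equation (4) then determines $U$, which has no mass on $\Gamma$. Finally, $\mu\ge U/f(c)=\mu_*$, and both measures have the same mass. Hence, $\mu=\mu_*$. ∎

### B. Proof of Proposition 2(a)

*A logarithmic test function.* For a finite vector $z=(z_\alpha)$ with nonnegative entries, write $|z|=\sum_\alpha z_\alpha$ and $\bar z_\alpha=|z|-z_\alpha$. We call $\alpha$ *dominant* if $z_\alpha>\bar z_\alpha$. At most one index is dominant.

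Let $Z_\delta$ be the convex set of such vectors in which two designated entries are at least $\delta>0$. On $Z_\delta$, we have $\bar z_\alpha\ge\delta$ for every $\alpha$. Define

$$\Phi(z)=\begin{cases}\frac12\ln(z_\alpha\bar z_\alpha)&\text{if }\alpha\text{ is dominant},\\ \ln(|z|/2)&\text{if no index is dominant}.\end{cases}\tag{27}$$

If $\alpha$ is dominant, then $\partial_\alpha\Phi=1/(2z_\alpha)$, and all other partial derivatives equal $1/(2\bar z_\alpha)$. If no index is dominant, all partial derivatives equal $1/|z|$. The formulas agree where $z_\alpha=\bar z_\alpha$. Consequently, $\nabla\Phi$ is positive, bounded, and Lipschitz on $Z_\delta$. Moreover,

$$\sum_\alpha z_\alpha\,\partial_\alpha\Phi(z)=1,\qquad\Phi(z)\le\ln(|z|/2).\tag{28}$$

Now let the $z_\alpha$ be functions in $H$ such that $z$ takes values in $Z_\delta$. Set

$$\eta_\alpha=\partial_\alpha\Phi(z),\qquad\omega_\alpha=\tfrac12\ln\max\{1,z_\alpha/\bar z_\alpha\}.$$

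These functions belong to $H$, and the product of any two distinct $\omega_\alpha$ vanishes. On the set where $\alpha$ is dominant,

$$-\sum_{\alpha'}\nabla z_{\alpha'}\cdot D\nabla\eta_{\alpha'}=\tfrac12|\nabla\ln z_\alpha|_D^2+\tfrac12|\nabla\ln\bar z_\alpha|_D^2\ \ge\ |\nabla\omega_\alpha|_D^2.$$

Where no index is dominant, the left-hand side equals $|\nabla\ln|z||_D^2\ge0$, and all $\nabla\omega_\alpha$ vanish. Integration yields

$$-\sum_\alpha\mathcal E(z_\alpha,\eta_\alpha)\ \ge\ \sum_\alpha\mathcal E(\omega_\alpha).\tag{29}$$

*The lower bound.* Take $z=(c_1,\dots,c_n,\delta,\delta)$ and test the $i$th equation in (7) with $\eta_i$. The source terms are nonnegative, so (28) and (29) give

$$\sum_{i=1}^n\mathcal E(\omega_i)\le\sum_i\int\eta_i\,dU_i\le k\int\sum_ic_i\eta_i\,d\mu\le kM.$$

Fix $0<t<1$. By (8), $\omega_i(K_i)\ge\frac t2\ln S_i$ for all $i$ once $\delta$ is small. The functions $\omega_i$ are then admissible in (18) for these values, and

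$$kM\ge t^2\Lambda\big(\tfrac12\ln S_1,\dots,\tfrac12\ln S_n\big).$$

Letting $t\to1$ proves (19). ∎

### C. Proof of Proposition 2(b)

*Optimality conditions.* Let $(w_i)$ be the minimizer, so that $w_i(K_i)=\theta_i$. Set $J_i=\mathcal E(w_i)/\theta_i>0$.

If $\zeta\in H$ satisfies $|\zeta|\le\mathrm{const}\cdot w_i$, we may replace $w_i$ by $w_i+t\zeta$, rescaled to the value $\theta_i$ on $K_i$. This is admissible for small $|t|$. Differentiating at $t=0$ gives

$$\mathcal E(w_i,\zeta)=J_i\,\zeta(K_i).\tag{30}$$

For bounded $\eta\ge0$ in $H$ and small $t>0$, we may likewise use $(w_i-t\eta)_+$. Its energy is at most $\mathcal E(w_i-t\eta)$, which gives

$$\mathcal E(w_i,\eta)\le J_i\,\eta(K_i).\tag{31}$$

Define $w=\sum_iw_i$, $V=\sum_i|\nabla w_i|_D^2$, and

$$\mathcal A(u,\eta)=\mathcal E(u,\eta)+\int Vu\eta\,dx.$$

For bounded $\eta\in H$, we take $\zeta=\eta^2w_i$ in (30) and apply Young's inequality. This yields

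$$\int\eta^2|\nabla w_i|_D^2\,dx\le2J_i\theta_i\,\eta(K_i)^2+4\theta_i^2\,\mathcal E(\eta).$$

Hence, $\mathcal A$ is a bounded form on $H$. It is coercive because $V\not\equiv0$ and $\Omega$ is connected. For $k\,d\mu=V\,dx$, the linear equations (7) therefore have unique solutions. Testing with positive parts shows that these are nonnegative and obey the comparison principle.

*Total exposure.* Choose $N_i=J_i\sinh\theta_i$. By the product rule and (30), for bounded $\eta\in H$,

$$\mathcal A(\cosh w,\eta)=\sum_i\mathcal E(w_i,\eta\sinh w_i)=\sum_iN_i\,\eta(K_i).\tag{32}$$

By density, the outer equality holds on $H$. Thus, $\sum_ic_i=\cosh w$.

*Interference.* Similarly, (31) gives, for $\eta\ge0$,

$$\mathcal A(\sinh w_i,\eta)=\mathcal E(w_i,\eta\cosh w_i)\le J_i\cosh\theta_i\,\eta(K_i).$$

Therefore, the function $B_i=\cosh w-\tanh\theta_i\,\sinh w_i$ satisfies

$$\mathcal A(B_i,\eta)\ge\sum_{j\ne i}N_j\,\eta(K_j)\quad\text{for all }\eta\ge0\text{ in }H,\qquad B_i(K_i)=\frac1{\cosh\theta_i}.\tag{33}$$

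By comparison, $\sum_{j\ne i}c_j\le B_i$. On $K_i$, the interference is thus at most $1/\cosh\theta_i$, while the total exposure is $\cosh\theta_i$. The SIR is at least $\cosh^2\theta_i-1=S_i$. Finally, $kM=\int V\,dx=\Lambda(\theta_1,\dots,\theta_n)$. ∎

### D. Proof of Proposition 4

*Lower bound.* Consider the first $J$ intervals. Split the background label into two equal halves and add $\delta$ to each. Together with the other labels, they form a vector $z(x,t)\in Z_\delta$. Let

$$\Psi(t)=\int\rho\,\Phi(z)\,dx.$$

Within an interval, $\Psi$ is absolutely continuous, with $\Psi'=\sum_\alpha\langle\rho\,\partial_tz_\alpha,\eta_\alpha\rangle$. This chain rule follows by mollifying in time, since $Z_\delta$ is convex and $\nabla\Phi$ is Lipschitz. By (9), (28), and (29), we have in interval $\ell$

$$\Psi'(t)\ge\sum_\alpha\mathcal E(\omega_\alpha)-kM\ge\Lambda_0\min_i\omega_{i,\ell}(K_i,t)^2-kM.\tag{34}$$

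Since $S$ is maintained, $\liminf_{\delta\to0}\omega_{i,\ell}(K_i,t)\ge\frac12\ln S$.

At the boundary between two intervals, $z$ changes only on $K$. On $K_i$, let $x>0$ be the concentration of the expiring label, $y$ that of all other existing labels, and $x'$ that of the new impulse. Then, $x\ge Sy$ and $x'\ge S(x+y)$.

For small $\delta$, the expiring label is dominant before the impulse, and the new label is dominant after it. The jump of $\Phi$ on $K_i$ is therefore

$$\frac12\ln\frac{x'(x+y+2\delta)}{x(y+2\delta)}\ \ge\ \frac12\ln\frac{S(x+y)^2}{x(y+2\delta)}.$$

If $y>0$, then $x/y\ge S>1$ implies $(x+y)^2/(xy)\ge(1+S)^2/S$. If $y=0$, the jump diverges as $\delta\to0$. In both cases, its lower limit is at least $\ln(1+S)$.

Initially, $\Psi\ge v_{\rm tot}\ln(C_b/2)$, and the first impulses can only increase $\Psi$. Let $N_{\max}$ bound the number of molecules. By (28) and Jensen's inequality,

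$$\Psi\le v_{\rm tot}\ln\Big(\frac{N_{\max}}{2v_{\rm tot}}+\delta\Big)$$

at all times. We integrate (34), add the jumps, and let $\delta\to0$ using Fatou's lemma. This gives

$$v_{\rm tot}\ln\frac{N_{\max}}{v_{\rm tot}C_b}\ \ge\ (J-1)\,v_{\rm syn}\ln(1+S)+JT\Big(\frac{\Lambda_0}4\ln^2S-kM\Big).$$

Dividing by $JT$ and letting $J\to\infty$ proves the lower bound in (22).

*Upper bound.* We use the notation of Appendix C, with all $\theta_i$ equal to $\theta=\operatorname{arsinh}\sqrt S$. Let $\lambda=\ln(1+S)/T$, so that $e^{-\lambda T}=1/\cosh^2\theta$. Take linear uptake with

$$k\,d\mu=(V+\lambda\rho)\,dx.$$

Then, $kM$ equals the right-hand side of (22). By scaling all concentrations, we may assume $C_b\le e^{-\lambda T}$.

We show by induction that the total concentration just before each interval is at most $e^{-\lambda T}\cosh w$. Given this bound, choose the impulses so that the total concentration on every $K_i$ becomes $\cosh\theta$. Let $\tau$ denote the time within the interval. For $\gamma>0$, let $d$ solve

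$$\langle\rho\,\partial_\tau d,\eta\rangle+\mathcal A(d,\eta)+\gamma\sum_id(K_i)\,\eta(K_i)=0,$$

where $d(0)$ is $\cosh w$ minus the total concentration after the impulses. Then, $0\le d(0)\le\cosh\theta\cdot\mathbf 1_{\Omega\setminus K}$, and $0\le d\le\cosh\theta$ at later times.

Let synapse $i$ release at rate $e^{-\lambda\tau}(N_i+\gamma d(K_i,\tau))$. By (32), the total concentration is $e^{-\lambda\tau}(\cosh w-d)$. This completes the induction.

Next, let $y$ be $e^{\lambda\tau}$ times the concentration of all labels except the current label of synapse $i$. It solves the evolution equation for $\mathcal A$ with sources only on the $K_j$, $j\ne i$. On these sets, $y\le\cosh w=B_i$ at all times. Everywhere else,

$$y(0)\le e^{-\lambda T}\cosh w\le B_i,$$

because $B_i/\cosh w=1-\tanh\theta\tanh w_i\ge1/\cosh^2\theta$.

We test with $(y-B_i)_+$, which vanishes initially and on all source regions. By (33), its norm in $L^2(\rho\,dx)$ cannot increase. Hence, $y\le B_i$ throughout the interval, and the SIR on $K_i$ is at least $S-d(K_i,\tau)\cosh\theta$.

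It remains to make $d(K_i,\tau)$ small. By comparison, it suffices to consider the initial value $u=\cosh\theta\cdot\mathbf 1_{\Omega\setminus K}$. Given $\delta>0$, choose $u'\in H$ that vanishes on $K$ and is within $\delta$ of $u$ in $L^2(\rho\,dx)$. The evolution for $d$ contracts this norm and does not increase its own quadratic form. Therefore,

$$d(K_i,\tau)\le\frac{\delta}{\sqrt{v_i}}+\sqrt{\frac{\mathcal A(u',u')}{\gamma}},$$

uniformly over $\tau$ and over all intervals. Thus, every SIR below $S$ can be maintained. Since the right-hand side of (22) is continuous in $S$, the upper bound follows.

*The two limits.* The first limit in (23) follows from (22), because $\operatorname{arsinh}\sqrt S=\frac12\ln S+O(1)$.

For the second limit, fix $S'>S$, let $\lambda T=\ln(1+S')$, and take linear uptake with $k\,d\mu=\lambda\rho\mathbf 1_K\,dx$. Again, assume $C_b\le e^{-\lambda T}$. Each impulse raises the total concentration on $K_i$ to $1$, and there is no further release. By the maximum principle, the total concentration never exceeds $1$.

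Let $R_\tau$ be the solution operator on the $L^2$ functions that are constant on each $K_i$. The uptake is a bounded perturbation with $\lambda T$ fixed, and the diffusion semigroup converges strongly to the identity on $[0,T]$ as $T\to0$. Duhamel's formula therefore gives

$$\sup_{\tau\le T}\big\|R_\tau u-e^{-\lambda\tau\mathbf 1_K}u\big\|_{L^2}\to0$$

for each fixed $u$.

Taking $u=1$ shows that the total concentration on $K_i$ is at most $e^{-\lambda\tau}+o(1)$, uniformly over all intervals. Every impulse thus has height at least $S'/(1+S')-o(1)$. Taking $u=\mathbf 1_{K_i}$ shows that the current label has concentration at least $e^{-\lambda\tau}S'/(1+S')-o(1)$ on $K_i$.

Hence, $S$ is maintained for small $T$, and

$$\limsup_{T\to0}\,TkM^*(S,T)\le v_{\rm syn}\ln(1+S').$$

Letting $S'\downarrow S$ and using the lower bound in (22) completes the proof. ∎
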